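# The Exact Profit Guarantee of Pairs Trading with a Stop-Loss under Unknown Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pairs trading when the noise in the spread is left unspecified. The spread has a linear mean-reverting drift and, at every time, a given density (positive, continuous, centered, with finite variance). Its martingale part is otherwise arbitrary. The trader holds between zero and one share, pays a fee per share traded, must be flat at or below a stop-loss level, and may re-enter afterwards.

We give an explicit formula for the largest long-run expected profit rate that can be guaranteed. A three-threshold rule of the form introduced by Song and Zhang, or not trading at all, earns at least this rate in every model, jumps included. Conversely, we construct ergodic stochastic volatility models with continuous paths in which no strategy exceeds this rate by more than an arbitrarily small amount. This remains so if the trader knows the model and observes the volatility.

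For a Gaussian density, the band that attains the formula is symmetric exactly when the fee is at most $2/(4-\sqrt e)$ standard deviations. For the parameters calibrated by Song and Zhang, the guarantee is zero.

## 1 Introduction

This paper determines how much of the profit of a pairs trading rule follows from mean reversion and the distribution of the spread alone. A pairs trader buys the spread between two related stocks when it is low and sells after it recovers. Every transaction costs a fee, and a stop-loss forces a sale if the spread falls too far.

Song and Zhang [15], building on Zhang and Zhang [17], treated this problem for an Ornstein–Uhlenbeck (OU) spread. Under the conditions of their verification theorem, it is optimal to buy on an interval $[x_0,x_1]$ and to sell on leaving $(M,x_2)$, where $M$ is the stop-loss level. They fitted the model to Wal-Mart and Target by least squares and a volatility estimate. In their backtest, trading resumes after each stop-loss.

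Most related work also starts from a fully specified Markov model. Leung and Li [12] solved the problem of one round trip with a stop-loss. Bertram [4] maximized the profit per unit time, and Baviera and Santagostino Baldi [3] added a stop-loss and leverage to that criterion. Ngo and Pham [13] allowed more general mean-reverting diffusions. Larsson, Lindberg and Warfheimer [11] studied the closing of a position when the spread jumps.

Model uncertainty has been approached in several ways. Ananova, Cont and Xu [1] analyze threshold strategies path by path through excursions. The work closest to ours in spirit is that of Kardaras and Robertson [10], who maximize the worst-case growth rate given the covariance and the invariant density. Binkert, Itkin, Mangers Bastian and Teichmann [6] extend that theory to stochastic factors and apply it to pairs trading. These two papers concern frictionless markets with an uncertain drift.

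Fees create a different difficulty. Without them, the drift and the marginal law determine the best expected profit from one share. With them, the profit depends on how often the spread travels between the thresholds, and these data do not determine that frequency. It is not evident what can be guaranteed, or whether learning, randomization and fractional positions help.

We answer both questions for the long-run expected profit. The guarantee is $(G-L)^+$, where $G$ is an explicit maximum over $(x_1,x_2)$ and $L$ is an explicit minimum over $x_0$. When it is positive, one fixed three-threshold rule secures it against every martingale noise compatible with the marginal law. The main part of the paper constructs models showing that no better guarantee is possible. The result covers all positive fees, all stop-loss levels below the mean, and all positive continuous centered densities with finite variance. We know of no earlier exact solution of this problem, even for a Gaussian density without a stop-loss.

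Several tools are borrowed. Matching a pathwise inequality with an embedding is the method of robust hedging, as in Hobson [7]. Bounding profits by a shadow price inside the bid–ask interval goes back to Jouini and Kallal [8]. The duality between martingale transitions and convex functions is that of Strassen [16]. Diffusions with linear drift and a prescribed marginal are described by Bibby, Skovgaard and Sørensen [5]. The new step is the bound on the resulting two-dimensional dual problem in Lemma 2.

The problem is set up in §2. In §3 we prove the lower bound and a matching bound for a finite linear program. In §4 we turn a solution of that program into a price process and prove the minimax theorem. The Gaussian case and the Wal-Mart–Target parameters are treated in §5, and §6 concludes.

## 2 Problem Formulation

Fix a reversion rate $a>0$, a fee $K>0$ and a stop-loss level $M\in[-\infty,0)$. The value $M=-\infty$ means that there is no stop-loss. Let $p$ be a positive continuous probability density on $\mathbb R$ with mean zero and finite variance.

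A *model* is a càdlàg adapted process $Z$, on a filtered probability space satisfying the usual conditions, such that

$$dZ_t=-aZ_t\,dt+dN_t,\qquad Z_t\text{ has density }p\text{ for every }t\ge0,\tag{1}$$

where $N$ is a martingale with $N_0=0$. Since $p$ has finite variance, $N_t$ is square integrable. Let $\mathcal M$ be the class of all models. Let $\mathcal M_c$ be the subclass in which $dN_t=\sigma_t\,dW_t$ for a Brownian motion $W$, and $(Z_t,\sigma_t)$ is stationary and ergodic.

A *strategy* is an adapted càdlàg process $h$ of locally finite variation with values in $[0,1]$. We put $h_{0-}=0$ and require $h_t=0$ whenever $Z_t\le M$. Its profit and long-run reward are

$$\Pi_T(h)=\int_0^T h_{t-}\,dZ_t-K\int_{[0,T]}|dh_t|,\qquad J(h)=\limsup_{T\to\infty}\frac{E\Pi_T(h)}{T}.$$

For $h$ with values in $\{0,1\}$, the fee is $K$ per transaction, as in [15]. The value of the problem is

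$$V=\inf_{\mathcal M}\ \sup_h J(h).$$

In this definition the strategy may depend on the model and on its whole filtration.

The *rule* $(x_0,x_1,x_2)$ buys one share when flat and $Z_t\in[x_0,x_1]$. It sells when long and $Z_t\notin(M,x_2)$.

The answer is expressed through

$$\ell(z)=a\int_z^\infty y\,p(y)\,dy=-a\int_{-\infty}^z y\,p(y)\,dy,\qquad m=\ell(0).\tag{2}$$

The function $\ell$ is positive and continuous, and it vanishes at $\pm\infty$. It increases strictly on $(-\infty,0]$ and decreases strictly on $[0,\infty)$. Define

$$G=\max_{\substack{x_1\le0\le x_2\\ x_2-x_1\ge2K}}\Big(1-\frac{2K}{x_2-x_1}\Big)\big(\ell(x_1)+\ell(x_2)-m\big),\tag{3}$$

$$L=\min_{M<x_0\le0}\Big(1+\frac{2K}{x_0-M}\Big)\ell(x_0).\tag{4}$$

If $M=-\infty$, put $L=0$ and $x_0=-\infty$.

Taking $x_2=0$ shows that $G>0$. The maximum is attained because $\ell(x_1)+\ell(x_2)-m\le\min\{\ell(x_1),\ell(x_2)\}$. The minimum is attained because the expression in (4) blows up at $M$.

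**Remark 1.** The optimization problem in [15] is discounted and ends when $Z$ first reaches $M$. We use the long-run criterion and allow re-entry, as in the backtest of [15] and in [3]. A nonzero equilibrium level can be removed by translation.

**Remark 2.** In every model, $E[Z_{t+r}\mid\mathcal F_t]=e^{-ar}Z_t$. All models therefore have the same autocorrelation and the same least-squares regression coefficients.

Models in $\mathcal M_c$ also have the same local variance:

$$E[\sigma_t^2\mid Z_t=z]=2\ell(z)/p(z).$$

Indeed, Itô's formula and stationarity give $E[\sigma_t^2\chi''(Z_t)]=2\int\ell\chi''$ for $\chi\in C_c^\infty$. Hence $E[\sigma_t^2\mid Z_t=z]\,p(z)-2\ell(z)$ is affine. It is integrable, so it is zero.

**Remark 3.** We use the following standard fact about one-dimensional diffusions (see [5, 9]). Let $\tilde p$ be measurable, locally bounded, and locally bounded away from zero. Assume $\int(1+z^2)\tilde p<\infty$ and $\int z\tilde p=0$, and define $\tilde\ell$ from $\tilde p$ as in (2). Then

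$$dZ_t=-aZ_t\,dt+\sqrt{2\tilde\ell(Z_t)/\tilde p(Z_t)}\,dW_t\tag{5}$$

defines a recurrent diffusion with scale density $1/\tilde\ell$ and speed density $\tilde p$. A round trip between levels $x<y$ has expected occupation density

$$\tilde p(\cdot)\int_x^y\frac{dz}{\tilde\ell(z)}.\tag{6}$$

**Example 1.** Let $p$ be the $N(0,s^2)$ density, with $s^2=\sigma^2/(2a)$. Then

$$\ell(z)=me^{-z^2/(2s^2)},\qquad m=\frac{as}{\sqrt{2\pi}},\qquad \frac{2\ell}{p}=\sigma^2.$$

The stationary OU process with volatility $\sigma$ belongs to $\mathcal M_c$. Every member of $\mathcal M_c$ shares its marginal law, its conditional means and its local variance.

## 3 Bounds for the Value

We begin with a lower bound for each three-threshold rule.

**Lemma 1.** *Let $M<x_0\le x_1\le0\le x_2$ and $x_2-x_1\ge2K$. In every model and for every $T$, the rule $(x_0,x_1,x_2)$ satisfies*

$$E\Pi_T\ge\Big[\Big(1-\frac{2K}{x_2-x_1}\Big)\big(\ell(x_1)+\ell(x_2)-m\big)-\Big(1+\frac{2K}{x_0-M}\Big)\ell(x_0)\Big]T-K.$$

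*If $M=x_0=-\infty$, the same holds without the term containing $\ell(x_0)$.*

*Proof.* The buying and selling sets are closed and a positive distance apart. The rule therefore makes finitely many trades on bounded time intervals and defines a strategy $h$.

Put $c_1=2K/(x_2-x_1)$, $c_0=2K/(x_0-M)$ and $c=1-c_1\ge0$. Consider the convex functions

$$\psi_0(z)=c_1(x_1-z)^++c_0(x_0-z)^+,$$

$$\psi_1(z)=c_1(x_2-z)^++c_0(M-z)^+-K.$$

The terms with $c_0$ are omitted if $M=-\infty$. The difference $\psi_1-\psi_0$ equals $K$ on $[x_0,x_1]$, equals $-K$ outside $(M,x_2)$, and lies between these values elsewhere. Thus a trade leaves $\Pi_t+\psi_{h_t}(Z_t)$ unchanged.

For a convex function $\psi$ with left derivative $\psi'$, the process $\psi(Z_t)-\int_0^t\psi'(Z_{r-})\,dZ_r$ is nondecreasing [14, §IV.7]. Applying this between trades gives

$$\Pi_T+\psi_{h_T}(Z_T)-\psi_0(Z_0)\ge\int_0^T\xi_t\,dZ_t,\qquad \xi_t=h_{t-}+\psi'_{h_{t-}}(Z_{t-}).$$

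The process $\xi$ is bounded, $\psi_1\le\psi_0+K$, and $Z_T$ has the law of $Z_0$. Hence

$$E\Pi_T\ge\int_0^TE[-aZ_t\xi_t]\,dt-K.$$

For almost every $t$, we have $\xi_t=c$ when the rule is long. When it is flat, $\xi_t=0$ if $Z_t>x_1$, and $\xi_t=-c_0-c_1$ if $Z_t<x_0$. The rule is long on $[x_0,x_1]$ and flat on $[x_2,\infty)$. Therefore

$$-aZ_t\xi_t\ge a|Z_t|\Big(c\,1_{[x_0,x_1]}-c\,1_{(0,x_2)}-(c_0+c_1)1_{(-\infty,x_0)}\Big)(Z_t).$$

The right side has expectation $c\big(\ell(x_1)+\ell(x_2)-m\big)-(1+c_0)\ell(x_0)$. $\square$

For the upper bound we look for a spread $Z$ together with a markup $U\in[-K,K]$. Trading $Z$ with fees is, up to a bounded term, no better than trading the shadow price $Z+U$ for free. We want the shadow price to have as little upward drift as possible above the stop-loss. We first solve a finite version of this problem.

Fix $0<\varepsilon<\min\{1,m/2\}$ and let $\Lambda=[\varepsilon,m-\varepsilon]$. For $q\in\Lambda$ define $x(q)<0<y(q)$ by

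$$\ell(x(q))=q,\qquad \ell(y(q))=m-q.$$

Both functions are continuous and increasing. A low value far from the mean is thus paired with a high value close to the mean, and conversely.

Let $R$ be an integer multiple of $K$ such that $(-R,R)$ contains $x(\varepsilon)$, $y(m-\varepsilon)$, and $M$ if it is finite. Put

$$\eta=K/n,\qquad \delta=\eta(1+R/K),$$

where $n\ge2$ is so large that $x(q)<-\delta$ and $y(q)>\delta$ on $\Lambda$. The state space is

$$\mathcal S=\{(z,u)\in(\eta\mathbb Z)^2:\ |z|\le R,\ |u|\le K\}.$$

A *cell* is an interval $[z,z+\eta]\subset[-R,R]\setminus\{0\}$ with $z\in\eta\mathbb Z$. Let $I_q$ and $I_q'$ be the cells containing $x(q)$ and $y(q)$. They are unique for all but finitely many $q$. With $|\cdot|$ denoting Lebesgue measure, set

$$w_I=|\{q\in\Lambda:\ I_q=I\text{ or }I'_q=I\}|.$$

Then

$$w_I\le a\int_I|z|\,p(z)\,dz,\qquad \sum_Iw_I=2(m-2\varepsilon).\tag{7}$$

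A *move* consists of a starting state $(z,u)\in\mathcal S$, a law on $\mathcal S$ for the final state, and a cost. There are three kinds.

- A *fair move* has a final law with mean $(z,u)$ and costs nothing. We keep only the finitely many extreme points of the set of such laws.
- A *drift move* crosses a cell toward zero and keeps $z+u$ fixed. It leads to $(z+\eta,u-\eta)$ if $z<0$ and to $(z-\eta,u+\eta)$ if $z>0$. It costs nothing.
- A *markup move* leads to a state $(z,u')$. It costs $(u'-u)^+$ if $z\ge M$ and nothing if $z<M$.

A *flow* assigns a nonnegative weight to each move. It is *balanced* if the weight leaving each state equals the expected weight arriving there. Its cost is the weighted sum of the costs of the moves.

Put $G'=G+m\delta/K$. Put $L'=0$ if $M=-\infty$, and otherwise

$$L'=\inf_{M-\eta<\alpha\le0}\Big(1+\frac{2K}{\alpha-M+\eta}\Big)\big(\ell(\alpha-\delta)-2\varepsilon\big)^+.$$

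On compact sets $\ell$ is uniformly continuous and bounded away from zero. Therefore

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\,(G'-L')^+=(G-L)^+.\tag{8}$$

**Lemma 2.** *There is a balanced flow of cost at most $(G'-L')^+$ in which the drift moves across each cell $I$ have total weight $w_I/\eta$.*

*Proof.* The proof has four steps.

*Step 1: the dual problem.* Minimizing the cost is a finite linear program. Its dual maximizes $\sum_Iw_I\lambda_I/\eta$ over numbers $\lambda_I$ and functions $\Phi:\mathcal S\to\mathbb R$. The constraints are

$$\text{cost}+E\Phi(\text{final state})-\Phi(\text{starting state})\ge\begin{cases}\lambda_I&\text{for a drift move across }I,\\0&\text{for every other move.}\end{cases}\tag{9}$$

The zero solution is dual feasible. By strong duality, it suffices to show that every dual feasible solution has objective at most $(G'-L')^+$. Fix such a solution.

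The fair moves show that $\Phi$ satisfies Jensen's inequality for every law on $\mathcal S$ whose mean lies in $\mathcal S$. Let $f$ and $g$ be the linear interpolants on $[-R,R]$ of $\Phi(\cdot,K)$ and $\Phi(\cdot,-K)$. Both are convex. The markup moves give $f\le g\le f+2K$, with $f=g$ at lattice points below $M$.

Let $f^*(t)=\max_{|z|\le R}(tz-f(z))$, and define $g^*$ in the same way. Put

$$H=\frac{f^*-g^*}{2K},\qquad \alpha=(f^*)',\qquad\beta=(g^*)',\qquad D=\beta-\alpha.$$

The transforms are piecewise linear, and we ignore finitely many values of $t$ when using their derivatives. The functions $\alpha$ and $\beta$ are nondecreasing. Both equal $-R$ near $-\infty$ and $R$ near $+\infty$. Moreover,

$$0\le H\le1,\qquad H'=-\frac{D}{2K}.$$

If $M$ is finite, we also have

$$H(-\infty)=0,\qquad D(t)\ne0\ \Longrightarrow\ \beta(t)\ge M-\eta.\tag{10}$$

The first statement follows from $f(-R)=g(-R)$. For the second, suppose that $\beta(t)<M-\eta$. Then $f=g$ near $\beta(t)$. So $\beta(t)$ is a local, hence global, maximizer of $tz-f(z)$, and $\alpha(t)=\beta(t)$.

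*Step 2: one pair of cells.* Let $\theta=\eta/(2K)<1/2$ and $\Gamma(t)=t+H(t)$, so that $\Gamma'=1-D/(2K)$.

Consider a negative cell $I=[x,x+\eta]$. The slopes of $(1-\theta)f^*+\theta g^*$ run from $-R$ to $R$. We can therefore choose $t_I$ and subgradients $\alpha_I\in\partial f^*(t_I)$, $\beta_I\in\partial g^*(t_I)$ with

$$(1-\theta)\alpha_I+\theta\beta_I=x+\eta.\tag{11}$$

Then $(x+\eta,K-\eta)=(1-\theta)(\alpha_I,K)+\theta(\beta_I,-K)$. Split $\alpha_I$ and $\beta_I$ between their neighboring lattice points and apply Jensen's inequality:

$$\begin{aligned}\Phi(x+\eta,K-\eta)&\le(1-\theta)f(\alpha_I)+\theta g(\beta_I)\\&=t_Ix-f^*(t_I)+\eta\Gamma(t_I)\le f(x)+\eta\Gamma(t_I).\end{aligned}$$

By (9), $\lambda_I\le\eta\Gamma(t_I)$.

For a positive cell $I'=[y-\eta,y]$, choose $t_{I'}$ and subgradients at $t_{I'}$ with

$$\theta\alpha_{I'}+(1-\theta)\beta_{I'}=y-\eta.\tag{12}$$

The same computation gives $\Phi(y-\eta,-K+\eta)\le g(y)-\eta\Gamma(t_{I'})$. Hence $\lambda_{I'}\le-\eta\Gamma(t_{I'})$.

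We claim that

$$\frac{\lambda_I+\lambda_{I'}}{\eta}\le\int1_{\{t_I<t<t_{I'}\}}\Big(\frac{D(t)}{2K}-1\Big)dt.\tag{13}$$

If $t_I\le t_{I'}$, the right side equals $\Gamma(t_I)-\Gamma(t_{I'})$, and the claim follows. If $t_{I'}<t_I$, we must show that $\lambda_I+\lambda_{I'}\le0$. There are two cases.

Suppose first that $y-x\ge2K$. For $t_{I'}<t<t_I$, monotonicity and (11)–(12) give

$$(1-2\theta)D(t)\ge y-x-2\eta\ge2K(1-2\theta).$$

Thus $\Gamma'\le0$ on this interval, and $\Gamma(t_I)\le\Gamma(t_{I'})$.

Suppose next that $y-x<2K$. The points $(z,K+x-z)$, for lattice $z\in[x,y]$, belong to $\mathcal S$. The sequence $\chi(z)=\Phi(z,K+x-z)$ is convex. By (9),

$$\lambda_I+\lambda_{I'}\le\chi(x+\eta)-\chi(x)+\chi(y-\eta)-\chi(y)\le0.$$

This proves (13).

*Step 3: summing over the pairs.* Define

$$A(t)=|\{q\in\Lambda:t_{I_q}<t\}|,\qquad B(t)=|\{q\in\Lambda:t<t_{I'_q}\}|,$$

$$C(t)=|\{q\in\Lambda:t_{I_q}<t<t_{I'_q}\}|.$$

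Then $A$ is nondecreasing, $B$ is nonincreasing, and $C\le\min\{A,B\}$. Integrating (13) over $q$ gives

$$\sum_I\frac{w_I\lambda_I}{\eta}\le\int\Big(\frac D{2K}-1\Big)C\,dt.\tag{14}$$

By (11) and (12), $|\alpha_{I_q}-x(q)|\le\delta$ and $|\beta_{I'_q}-y(q)|\le\delta$. Consequently,

$$\begin{aligned}t>t_{I_q}&\Rightarrow\alpha(t)\ge x(q)-\delta,&\qquad t<t_{I_q}&\Rightarrow\alpha(t)\le x(q)+\delta,\\ t>t_{I'_q}&\Rightarrow\beta(t)\ge y(q)-\delta,& t<t_{I'_q}&\Rightarrow\beta(t)\le y(q)+\delta.\end{aligned}\tag{15}$$

Let $Q=\min\{G',\ \max\{A,L'\},\ B\}$. We show that, for almost every $t$,

$$\Big(\frac D{2K}-1\Big)C\le-H'Q.\tag{16}$$

When $D\ne0$, the left side equals $-H'(1-2K/D)C$.

*Case $0\le D\le2K$.* The left side of (16) is nonpositive and the right side is nonnegative.

*Case $D>2K$.* Here $-H'>0$ and $(1-2K/D)C\le\min\{A,B\}$. It remains to show that $(1-2K/D)C\le G'$, and we may assume $C>0$. Let $q_1$ and $q_2$ be the infimum and supremum of the set that defines $C$. By (15),

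$$D\le D_0+2\delta,\qquad\text{where }D_0=y(q_1)-x(q_2).$$

Also,

$$C\le q_2-q_1=\ell(x(q_2))+\ell(y(q_1))-m.$$

The function $d\mapsto(1-2K/d)^+$ is nondecreasing on $(0,\infty)$, with Lipschitz constant $1/(2K)$. Thus (3) gives

$$\Big(1-\frac{2K}D\Big)C\le\Big[\Big(1-\frac{2K}{D_0}\Big)^++\frac\delta K\Big](q_2-q_1)\le G'.$$

*Case $D<0$.* Here $-H'<0$, so we need $(1+2K/|D|)C\ge Q$.

If $\alpha\ge0$, then (15) forces $t>t_{I_q}$ for all $q$. Hence $C=B\ge Q$.

If $\alpha<0$, then $\beta<0$, and (15) forces $t<t_{I'_q}$ for all $q$. Hence $C=A$, which suffices when $M=-\infty$. For finite $M$, (10) gives $0<|D|\le\alpha-M+\eta$. By (15), every $q\in\Lambda$ with $x(q)<\alpha-\delta$ is counted by $A$. So $A\ge(\ell(\alpha-\delta)-2\varepsilon)^+$, and

$$(1+2K/|D|)\,C\ge\max\{A,L'\}\ge Q.$$

*Step 4: integration.* For $0\le r<G'$, the set $\{Q>r\}$ is an interval, possibly empty or unbounded. Since $0\le H\le1$, the integral of $-H'$ over it is at most $1$.

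If $r<L'$ and the interval is nonempty, it extends to $-\infty$. By (10), the integral is then at most $0$. Therefore

$$-\int H'Q\,dt=\int_0^{G'}\Big(-\int_{\{Q>r\}}H'\,dt\Big)dr\le(G'-L')^+.$$

Together with (14) and (16), this proves the lemma. $\square$

## 4 A Minimax Theorem

**Theorem 1.** *Let $a>0$, $K>0$ and $M\in[-\infty,0)$. Let $p$ be a positive continuous density with mean zero and finite variance. Then*

$$V=(G-L)^+.$$

*More precisely:*

*(i) If $G>L$, let $(x_1,x_2)$ attain (3) and let $x_0$ attain (4). Then $x_0<x_1$, and the rule $(x_0,x_1,x_2)$ satisfies*

$$E\Pi_T\ge(G-L)T-K$$

*for every $T$ and every model in $\mathcal M$. If $G\le L$, staying flat attains $V$.*

*(ii) For every $\zeta>0$ there is a model in $\mathcal M_c$ in which every strategy satisfies*

$$J(h)\le(G-L)^++\zeta.$$

*If $p$ is Gaussian, the volatility of this model is bounded.*

*Proof.* If $G>L$, then $\ell(x_0)\le L<G<\ell(x_1)$, so $x_0<x_1$. Part (i) now follows from Lemma 1.

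We prove (ii) in four steps. The parameters are chosen in this order: $\varepsilon$ small, $n$ large, $\gamma>0$ small, and $\Sigma$ large.

*Step 1: realizing the moves by continuous paths.* Let $\varphi$ be the flow of Lemma 2.

Consider the Markov chain on $\mathcal S$ that chooses uniformly among the available moves. It is irreducible. Indeed, markup moves connect all values of $u$, fair moves lead from each interior $z$ to $z\pm\eta$, and drift moves lead inward from $\pm R$. Its stationary flow $\bar\varphi$ is balanced and gives positive weight to every move.

Put $\varphi^0=(1-\varepsilon)\varphi+\gamma\bar\varphi$. At each state, choose a move with probability proportional to its weight in $\varphi^0$. This chain is irreducible, and $\varphi^0$ is its stationary flow up to normalization.

We carry out the moves as follows.

- In a markup move, $u$ changes and no time passes.
- In a drift move across $I$, we set $\sigma_t=0$ until $Z$ has crossed $I$. The occupation density is $1/(a|z|)$ on $I$.
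- In a fair move from $(z,u)$, the first coordinate of the final state has mean $z$. As in Skorokhod's embedding [9], write its law as a mixture of the point mass at $z$ and two-point laws with mean $z$. Draw a component. If it is the point mass, no time passes. If its support is $\{z_-,z_+\}$, run $dZ_t=-aZ_t\,dt+\Sigma\,dW_t$ until $Z$ leaves $(z_-,z_+)$. Finally, draw the new markup from its prescribed conditional law given the final value of $Z$.

The drift changes the final laws of the fair moves. As $\Sigma\to\infty$, however, the scale density $e^{az^2/\Sigma^2}$ tends to $1$ uniformly on $[-R,R]$. These laws therefore converge to the prescribed ones. The expected occupation densities of the fair moves are uniformly $O(\Sigma^{-2})$.

For large $\Sigma$ the perturbed chain is irreducible. Let $\varphi^\Sigma$ be its stationary flow, with the same total weight as $\varphi^0$. Then $\varphi^\Sigma\to\varphi^0$ as $\Sigma\to\infty$.

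*Step 2: obtaining the density $p$ exactly.* Let $p_1$ be the sum of the expected occupation densities of all moves, weighted by $\varphi^\Sigma$. It vanishes outside $[-R,R]$.

The drift moves of $(1-\varepsilon)\varphi$ contribute $(1-\varepsilon)w_I/(a\eta|z|)$ on each cell $I$. For large $n$, the cells with $w_I>0$ lie in a fixed compact set that excludes zero. By (7) and uniform continuity, this contribution is at most $(1-3\varepsilon/4)p(z)$ for large $n$. Since $p$ is bounded below on $[-R,R]$, we obtain

$$p_1\le(1-\varepsilon/2)\,p$$

for small $\gamma$ and large $\Sigma$.

The expected displacement of $Z$ during a move is $-aE\int Z_t\,dt$. The flow $\varphi^\Sigma$ is balanced for the realized moves, so the weighted displacements sum to zero. Hence $\int zp_1=0$, and $p_2=p-p_1$ satisfies

$$\tfrac\varepsilon2\,p\le p_2\le p,\qquad\int zp_2=0.$$

Each drift move has $a\int|Z_t|\,dt=\eta$. Using (7) again, as $\Sigma\to\infty$,

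$$a\int|z|\,p_2\le2m-2(1-\varepsilon)(m-2\varepsilon)+o(1)\le2\varepsilon(m+2)+o(1).\tag{17}$$

Define $\ell_2$ from $p_2$ as in (2). Then $0<\ell_2\le\ell$. Add one more move, a *loop* at the state $(0,0)$. During the loop, $Z$ follows (5) with $\tilde p=p_2$ from $0$ to $1$ and back to $0$.

Extend $\varphi^\Sigma$ by giving the loop the weight $\big(\int_0^1dz/\ell_2\big)^{-1}$. The flow remains balanced. By (6), its total occupation density is $p_1+p_2=p$.

Now choose moves with probabilities proportional to the extended flow, and concatenate their paths. The filtration records $W$ and every random choice as it is made. Together with a label for the current move and its phase, $Z$ is a Markov process. It regenerates at the end of each loop, and its cycles have finite mean length. The mean number of uses of each move per cycle is proportional to its weight.

Start this process from its normalized cycle occupation measure. By the standard theory of regenerative processes [2, Ch. VI], it is then stationary and ergodic, and $Z_t$ has density $p$. Since $\int p=1$, the expected number of times a given move begins in $(0,T]$ is $T$ times its weight.

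We have $dZ_t=-aZ_t\,dt+\sigma_t\,dW_t$, where $\sigma_t^2$ equals $0$, $\Sigma^2$ or $2\ell_2(Z_t)/p_2(Z_t)$. Moreover,

$$E\sigma_t^2\le\Sigma^2+2\int\ell=\Sigma^2+2a\int z^2p<\infty.$$

The model therefore belongs to $\mathcal M_c$. In the Gaussian case, $2\ell_2/p_2\le2\sigma^2/\varepsilon$, so the volatility is bounded.

*Step 3: the profit during one move.* Let $h$ be any strategy. Let $0<T_1\le T_2\le\cdots$ be the starting times of the moves, and let $(z_k,u_k)$ be their starting states. Put $h^k=h_{T_k-}$ and

$$Y_k=\int_{T_k}^{T_{k+1}}h_{t-}\,dZ_t-K\int_{[T_k,T_{k+1})}|dh_t|+h^{k+1}u_{k+1}-h^ku_k.$$

Write $E_k$ for the expectation given the history before move $k$ and the choice of that move. The position $h^k$ is known at this stage. We show that $E_kY_k\le b$, where $b\ge0$ depends only on the move.

For a continuous semimartingale $U$ with $|U|\le K$, integration by parts gives

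$$h^{k+1}U_{T_{k+1}}-h^kU_{T_k}\le\int_{T_k}^{T_{k+1}}h_{t-}\,dU_t+K\int_{[T_k,T_{k+1})}|dh_t|.\tag{18}$$

*Markup move.* Here $Y_k=h^k(u_{k+1}-u_k)$. If $z_k<M$, then $h^k=0$ because $Z$ is continuous. We take $b$ to be the cost of the move.

*Drift move.* Apply (18) with $U_t=z_k+u_k-Z_t$, which lies between $u_k$ and $u_{k+1}$. This gives $Y_k\le0$, and we take $b=0$.

*Fair move.* Let $U_t$ be the conditional mean of $u_{k+1}$ given the chosen component and the path up to time $t$. It is a bounded continuous martingale. The position $h^{k+1}$ is determined before $u_{k+1}$ is drawn, so

$$E_k[h^{k+1}u_{k+1}]=E_k[h^{k+1}U_{T_{k+1}}].$$

Also $E_kU_{T_k}=E_ku_{k+1}$. Thus (18) gives

$$E_kY_k\le b:=aE_k\int_{T_k}^{T_{k+1}}|Z_t|\,dt+|E_ku_{k+1}-u_k|.$$

By Step 1, $b\to0$ as $\Sigma\to\infty$.

*Loop.* Here $u_k=u_{k+1}=0$, and the expected quadratic variation is finite by (6). We take $b=aE_k\int_{T_k}^{T_{k+1}}|Z_t|\,dt$. The weight of the loop times $b$ equals $a\int|z|p_2$.

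*Step 4: the long-run profit.* Fix $T$ and modify $h$ to be zero from time $T$ on. This costs at most $K$. Sum $Y_k$ over the moves with $T_k\le T$. Their expected number is finite, and the event $\{T_k\le T\}$ is known before move $k$. The terms $h^ku_k$ telescope to a quantity of size at most $K$. Hence

$$E\Pi_T(h)\le T\sum_{\text{moves}}\varphi^\Sigma b+2K+aE\int_0^{T\wedge T_1}|Z_t|\,dt.$$

The last term is $o(T)$, because $T_1<\infty$ and the variables $Z_t$ have a common integrable law. By Lemma 2 and (17),

$$J(h)\le(G'-L')^++\gamma\,\mathrm{cost}(\bar\varphi)+2\varepsilon(m+2)+o(1)$$

as $\Sigma\to\infty$, uniformly in $h$. In view of (8), the parameters can be chosen in the stated order so that the right side is at most $(G-L)^++\zeta$. $\square$

**Remark 4.** In the Gaussian case the volatility in (ii) can also be kept bounded away from zero. Let $Z^\circ$ be an independent stationary OU process as in Example 1, and put

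$$\tilde Z=\sqrt{1-\kappa^2}\,Z+\kappa Z^\circ,\qquad 0<\kappa<1.$$

This process satisfies (1), and its volatility is at least $\kappa\sigma$. It is ergodic because $Z^\circ$ is mixing.

The expected profit rates of a strategy on $\tilde Z$ and on $Z$ differ by at most $aE|\tilde Z_0-Z_0|$. The stop-loss entered Step 3 only through markup moves at the finitely many levels $z<M$. Each such move now contributes at most

$$2K\,P\big(\sqrt{1-\kappa^2}\,z+\kappa Z_0^\circ\ge M\big)$$

in expectation. Both errors vanish as $\kappa\to0$.

## 5 A Numerical Example

Throughout this section, $p$ is the Gaussian density of Example 1 and $k=K/s$.

### Dependence of the thresholds on the fee

The tables in [15] display the symmetry $x_1=-x_2$. For the thresholds of Theorem 1, symmetry holds up to an explicit fee and then fails.

**Proposition 1.** *If $k\le2/(4-\sqrt e)\approx0.8506$, the maximizer in (3) is unique and satisfies $x_1=-x_2$. For larger $k$ there are exactly two maximizers. They are mirror images of each other, and neither is symmetric. As $K\to0$, we have $x_2\sim(Ks^2/2)^{1/3}$.*

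*Proof.* Measure the spread in units of $s$. Write the band as $[-x,y]$, with $x=r+t$ and $y=r-t$. Then $G/m=\max_{r\ge k}(1-k/r)F(r)$, where

$$F(r)=\max_{|t|\le r}2e^{-(r^2+t^2)/2}\cosh(rt)-1>0.$$

For $r\le1$, the inner maximizer is $t=0$. For $r>1$, the maximizers are $\pm t$, where $t=r\tanh(rt)$ and $0<t<r$. In both cases

$$xe^{-x^2/2}=ye^{-y^2/2}=:j,\qquad F'(r)=-2j.$$

With $\omega=F/j$, an optimal $r$ satisfies

$$\frac1k=\Theta(r):=\frac1r+\frac{\omega(r)}{2r^2}.$$

On $(0,1]$ we have $\Theta(r)=1/r+(2-e^{r^2/2})/(2r^3)$. This decreases strictly from $\infty$ to $(4-\sqrt e)/2$, and it is asymptotic to $1/(2r^3)$ at zero. All the assertions follow once we show that $\Theta'<0$ on $(1,\infty)$.

There $y<1<x$, and

$$\omega=\frac1x-\frac{e^{y^2/2}-1}{y}\le\frac1x-\frac y2.$$

Since $xy\ge y/x$,

$$r\omega\le\frac12\Big(1+\frac yx\Big)\Big(1-\frac y{2x}\Big)\le\frac9{16}.$$

Put $\tau=t/r$. Then $xy=(1-\tau^2)\operatorname{artanh}(\tau)/\tau\le1-2\tau^2/3$. For $\lambda=-\log j$ we have $d\lambda=(x-1/x)\,dx=(y-1/y)\,dy$. Hence

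$$\frac{dr}{d\lambda}=\frac{r(1-xy)}{(x^2-1)(1-y^2)}=\frac{r(1-xy)}{4t^2-(1-xy)^2}\ge\frac1{6r}.$$

It follows that $\omega'=-2+\omega\lambda'\le-2+27/8<2$. Therefore

$$\Theta'=\frac{\omega'-2}{2r^2}-\frac{\omega}{r^3}<0.\qquad\square$$

For comparison, consider the OU model. After an initial period, the position of the rule $(x_0,x_1,x_2)$ is the difference of two buy-low, sell-high positions, with bands $[x_1,x_2]$ and $[M,x_0]$. By (6), its profit rate is

$$J_{\rm OU}=\frac{x_2-x_1-2K}{\int_{x_1}^{x_2}dz/\ell}-\frac{x_0-M+2K}{\int_M^{x_0}dz/\ell};\tag{19}$$

compare [3, 4]. For small $K$, the best symmetric band in (19) has $x_2\sim(3Ks^2)^{1/3}$. The band of Theorem 1 is asymptotically narrower by the factor $6^{1/3}$.

### The Wal-Mart–Target parameters

The parameters used in [15] are

$$a=1,\qquad\sigma=0.56,\qquad K=0.001,\qquad M=-0.2.$$

The resulting rule is $(-0.142,-0.077,0.077)$. By (19), it earns about $0.0062$ per unit time in the OU model.

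**Corollary 1.** *For these parameters, $V=0$. Thus, for every $\zeta>0$, there is a model in $\mathcal M_c$ in which no strategy has long-run reward above $\zeta$. This model has the drift, marginal law, autocorrelation and local variance of the calibrated OU process.*

*Proof.* We have $s^2=0.1568$, so $0.002525<k<0.002526$ and $(K-M)/s<0.508$. Proposition 1 and the inequality $2e^{-r^2/2}-1\le e^{-r^2}$ give

$$\log\frac Gm\le-\min_{r>0}\Big(\frac kr+r^2\Big)=-3\Big(\frac k2\Big)^{2/3}<-0.035.$$

Let $x_0$ attain (4), and put $w=(x_0-M+K)/s\in(0,0.508)$. The inequality $\log(1+c)\ge2c/(2+c)$ for $c\ge0$ gives

$$\log\frac Lm+0.035\ge\frac{0.00505+0.035w-w(0.508-w)^2/2}{w}.$$

On $[0,0.508]$, the numerator is smallest at the smaller root of $1.5w^2-1.016w+0.094032$, namely $w=0.1106\ldots$. Its value there exceeds $1.8\times10^{-4}$. Hence $L>G$, and Theorem 1 and Remark 2 apply. $\square$

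Table 1 varies the stop-loss level. The row $J_{\rm OU}$ evaluates (19) at the thresholds in Table 4 of [15], with the band $[-0.077,0.077]$ used for $M=-\infty$. The other rows are rounded values from (3) and (4).

| $M$ | $-0.18$ | $-0.20$ | $-0.22$ | $-0.24$ | $-\infty$ |
|---|---|---|---|---|---|
| $J_{\rm OU}$ | 0.0032 | 0.0062 | 0.0096 | 0.0133 | 0.1549 |
| $V$ | 0 | 0 | 0.0029 | 0.0065 | 0.1525 |
| $x_0$ | – | – | $-0.179$ | $-0.202$ | $-\infty$ |
| $x_2=-x_1$ | – | – | 0.043 | 0.043 | 0.043 |

Table 1. The OU profit rate, the guarantee and the thresholds of Theorem 1.

Without a stop-loss, about 98% of the OU profit is guaranteed. With the stop-loss of [15], none of it is. Numerically, the guarantee becomes positive near $M=-0.202$.

## 6 Conclusion

We have found the exact long-run profit that a linear drift and a marginal density guarantee to a pairs trader with fees and a stop-loss. Whenever this guarantee is positive, the three-threshold form of Song and Zhang attains it, with thresholds given by (3) and (4). Learning, fractional positions and knowledge of the model do not raise it.

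The unfavorable models come from a linear program, and the bounds on their volatility depend on $\zeta$. It would be useful to know the value when the volatility is confined to a fixed interval. The corresponding discounted problem, with trading ending at the first stop-loss, is also left open.
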